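\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{hyperref}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\MV}{\mathrm{MV}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\slab}{\mathrm{slab}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tc}{\mathrm{tc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Minimax Regret of Contextual Mean-CVaR Portfolios in Linear Factor
Models with More Characteristics than Assets}
\author{Claude}
\date{Autonomous unpublished manuscript}

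\begin{document}
\maketitle

\begin{abstract}
We determine how fast risk-averse portfolios can be learned when $D$ assets load
linearly on $K>D$ observed characteristics and the factor returns have an
arbitrary, unknown, bounded distribution. Days are i.i.d., factor returns are
independent of the characteristics, and the row space of the characteristic
matrix has a continuous density that reaches every direction. In the worst case
over such designs, the minimax mean-CVaR regret after $T$ days, averaged over the
next characteristic matrix, is $T^{-\kappa}$ up to logarithms, where
\[
\kappa=\min\Big\{\frac12,\ \frac{c+3}{4c+2}\Big\},\qquad c=K-D.
\]
The exponent depends only on the excess of characteristics over assets. It always
exceeds $1/4$, although the context has dimension $DK$, and it is parametric
exactly when $c\le2$. One scenario generator attains it for all constraints and
transaction costs at once, and has nearly parametric mean-variance regret for
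every $c$. The lower bound also applies to decision-focused methods. The results
are statistical: constants depend on the dimensions and the design, and the
generator is not computationally efficient.
\end{abstract}

\section{Introduction}\label{sec:intro}

Conditional generative models offer a simple route from data to decisions. A model
is fitted to past contexts and outcomes, scenarios are drawn for the current
context, and an optimizer is run on the scenarios. \citet{gao2025} bring this
approach to portfolio choice. They train a diffusion model for the returns of
$D=118$ stocks, each described by $K=208$ characteristics, on seven years of daily
data, and use it for mean-variance and mean-CVaR optimization.

It is not clear why this should be possible. The context is a $D\times K$ matrix
that never repeats, and CVaR depends on the joint tail of all $D$ returns.
\citet{gao2025} bound the regret by a 2-Wasserstein distance, and that distance by
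a training loss that is assumed small. They do not ask how much data is needed.
An answer through the Wasserstein distance must be pessimistic: even without a
context, a general bounded law on $\mR^D$ cannot be learned in that distance
faster than $T^{-1/D}$ \citep{singh2018}.

We answer the question in the basic model in which characteristics determine
risk, $R=XZ$, where $X$ holds the characteristics and $Z$ the factor returns
\citep[cf.][]{rosenberg1974}. If $K\le D$, a cross-sectional regression recovers
each day's $Z$, and historical simulation solves the problem. If $K>D$, as in the
data above, no day's $Z$ is ever recovered. Each day shows one $D$-dimensional
projection, and tomorrow's portfolio depends on another.

Our contributions are as follows. The first two assume i.i.d.\ days, bounded
factor returns independent of $X$, and a design that reaches every direction
(Assumption~\ref{ass}).

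\begin{itemize}
\item We construct a scenario generator with expected mean-CVaR regret
$O(T^{-\kappa}\log^{3/2}T)$, where $c=K-D$ and
\begin{equation}\label{eq:kappa}
\kappa=\min\Big\{\frac12,\ \frac{c+3}{4c+2}\Big\}.
\end{equation}
The law of $Z$ need not be smooth or have a density. The generator does not know
the law of $X$ or the investor's problem. Its mean-variance regret is
$O(T^{-1/2}\log^{3/2}T)$ (Theorem~\ref{thm:upper}).

\item For every $K>D$ we give an admissible design on which no method improves the
exponent, even one trained for a single known long-only problem
(Theorem~\ref{thm:lower}). So, in the worst case, learning scenarios first and
optimizing afterwards loses at most logarithms, and mean-CVaR is strictly harder
than mean-variance once $c\ge3$.

\item As a by-product, we obtain a weaker bound with a universal constant for
bounded nonlinear generators, such as clipped diffusion samplers, and for
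dependent characteristics. It assumes that the market is close to a reweighting of
the generator's noise with bounded relative entropy (Proposition~\ref{prop}).
\end{itemize}

The upper bound rests on two estimates. The first controls the variance of
tomographic inversion at every point, and hence under every law of $Z$
(Lemma~\ref{lem:invert}). The second deals with laws that put a large mass near a
portfolio's Value-at-Risk. It shows that, for typical $X$, this mass lies in a set
that has a short description and on which inversion is cheap
(Lemma~\ref{lem:crowd}).

\subsection{Related Work}

Nonparametric contextual optimization goes back at least to
\citet{bertsimas2020}. \citet{hong2026} compare predictive and generative methods,
using the conditional diffusion rates of \citet{fu2024}. At fixed smoothness,
their exponents tend to zero as the context dimension grows. \citet{chen2025} treat
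unconditional diffusion models with $k$ latent factors and obtain a total
variation error of order $D^{5/4}T^{-1/(2k+10)}$, up to lower-order factors. Our
model is more structured than that of \citet{hong2026}, and our criterion is
weaker than total variation. In exchange, the exponent is sharp and stays above
$1/4$.

Statistically, $R=XZ$ is a random coefficient model
\citep{beran1992,beran1994}. Rates for smooth coefficient densities with one
equation are given by \citet{hoderlein2010} and \citet{holzmann2020}, and
covariance estimation from random projections is studied by \citet{azizyan2015}.
The closest work we know is \citet{lim2025}. For $D=1$ and arbitrary bounded laws
they obtain the sliced 2-Wasserstein rate $T^{-1/(2K-1)}$ when $K\ge6$, and leave
its optimality open. For continuous positive design densities,
Theorem~\ref{thm:upper} improves this exponent to $(K+2)/(8K-4)>1/8$. We know of no
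earlier sharp rate for conditional CVaR in this model.

Several of our tools are borrowed. The inversion formula is filtered
back-projection, as in \citet{hoderlein2010}. Replacing a law by a few sampled
points is Maurey's method \citep{pisier1981}. Our generator reaches accuracy about
$m^{-1/2-3/(2c)}$ with $m$ such points, the exponent familiar from zonoid
approximation \citep{blm1989,matousek1996}. Aggregation by pairwise tests follows
\citet{yatracos1985} and \citet{baraud2021}, with the update of \citet{cesa2007}.
Lemma~\ref{lem:crowd} adapts the energy method for exceptional projections
\citep{falconer1982} and the high-low method of \citet{guth2019}.

Section~\ref{sec:problem} sets up the problem and Section~\ref{sec:method}
constructs the generator. Section~\ref{sec:error} states the results, and
Section~\ref{sec:conc} concludes. Proofs are in the Appendix.

\section{Problem Formulation}\label{sec:problem}

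Let $K>D\ge1$. On day $t$ the investor sees $X_t\in\mR^{D\times K}$, whose $i$th row
lists the characteristics of asset $i$. The returns that follow are
\begin{equation}\label{eq:model}
R_t=X_tZ_t,
\end{equation}
where $Z_t\in\mR^K$ is unobserved and has an unknown law $\mu$. In the additive
model $R=f(X)+u$ of \citet{gao2025}, characteristics move only the mean. Here they
also move the covariance and the tails, but they enter linearly. There is no
separate idiosyncratic term; since $K>D$, the covariance of $R$ can have full rank
without one.

After $T$ days a new matrix $X$ arrives. A \emph{mandate} consists of a nonempty
compact set $\mathcal W\subset\{\omega:\|\omega\|_1\le1\}$ and a continuous
transaction cost $\tc$, both of which may depend on $X$. Uninvested wealth earns
zero. The long-only simplex with proportional costs is one example. The investor
maximizes one of two objectives over $\mathcal W$.

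\medskip\noindent\textbf{Example 1 (Mean-Variance).} For $\gamma>0$,
\[
J^{\MV}_\mu(\omega)=\mE_\mu[\omega^\top XZ]
-\tfrac\gamma2\mathrm{Var}_\mu(\omega^\top XZ)-\tc(\omega).
\]

\noindent\textbf{Example 2 (Mean-CVaR).} For $\Gamma>0$ and $\beta\in(0,1)$,
\[
J^{\CVaR}_\mu(\omega)=\mE_\mu[\omega^\top XZ]
-\tfrac\Gamma2\CVaR_{\beta,\mu}(-\omega^\top XZ)-\tc(\omega).
\]
Here $\CVaR_\beta(Y)=\min_\alpha\{\alpha+\mE(Y-\alpha)_+/(1-\beta)\}$, and the
minimum is attained at a $\beta$-quantile of $Y$ \citep{rockafellar2002}.

\medskip
The regret of $\omega$ is $\max_{\mathcal W}J_\mu-J_\mu(\omega)$. A \emph{scenario
generator} uses the history and $X$ to choose a law $\hat\mu$, and supplies
scenarios $X\tilde Z$ with $\tilde Z\sim\hat\mu$. We write
$\Reg^{\MV}(\hat\mu;X)$ and $\Reg^{\CVaR}(\hat\mu;X)$ for the supremum of the regret
over all mandates and all maximizers of $J_{\hat\mu}$.

\section{Learning Return Distributions from Projections}\label{sec:method}

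Let $B$ be the closed unit ball of $\mR^K$, which will carry $\mu$, and write
$\mu g=\int g\,\dd\mu$. Let $L$ be the row space of $X$ and $\Pi_L$ the orthogonal
projection onto it. Day $t$ reveals $L_t$ and $\Pi_{L_t}Z_t$. For
$\theta=(v,\alpha)$ in $\Theta=S^{K-1}\times[-1,1]$, define
\[
F_\mu(\theta)=\int(v\cdot z-\alpha)_+\,\mu(\dd z),\qquad
\Theta_L=\{\theta:v\in L\},\qquad
\|F\|_L=\sup_{\theta\in\Theta_L}|F(\theta)|.
\]
We estimate $F_\mu$ in five steps. Put $\ell=\log T$ and $n=\lfloor T/2\rfloor$. Fix
$1/T$-nets $B^\circ\subset B$ and $\Theta^\circ\subset\Theta$ of size $O(T^K)$, the
latter for the metric $|v-v'|+|\alpha-\alpha'|$. Every estimate is computed on
$\Theta^\circ$ and extended by its value at a nearest net point. Let $\Lambda$ be
the largest power of two not exceeding $T^{1/(2c+1)}$ if $c\ge3$, and not exceeding
$\sqrt T$ if $c\le2$. Sums over $\lambda$ run over powers of two.

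\medskip\noindent\textbf{Step 1: linear estimates.} Let $g$ be continuous on $B$.
Given $L_1,\dots,L_n$, choose continuous functions $a_t(z)$, depending on $z$ only
through $\Pi_{L_t}z$, that minimize to within $1/T$ the quantity
\begin{equation}\label{eq:Xi}
\Xi=\sup_{B}\Big|\frac1n\sum_{t\le n}a_t-g\Big|
+\frac1n\Big(\ell\sup_B\sum_{t\le n}a_t^2\Big)^{1/2}
+\frac\ell n\max_{t\le n}\sup_B|a_t|.
\end{equation}
Let $\Lin(g)$ be $n^{-1}\sum_{t\le n}a_t(Z_t)$, clipped to the range of $g$ on $B$.

\medskip\noindent\textbf{Step 2: the smooth part.} Fix a smooth even probability
density $k$ supported in $[-1,1]$. Let $p_\lambda$ be the convolution of
$y\mapsto y_+$ with $\lambda k(\lambda\,\cdot)$. Then $|p_\lambda(y)-y_+|\le1/\lambda$,
and $\psi=p_2-p_1$ is smooth and supported in $[-1,1]$. Fix a smooth $\chi$ that
equals $1$ on $B$ and is supported in $2B$. Define
\begin{gather*}
f_{\lambda,\theta}(z)=\lambda^{-1}\psi\big(\lambda(v\cdot z-\alpha)\big),\qquad
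l_\theta(z)=\chi(z)\,p_\Lambda(v\cdot z-\alpha),\\
r_\theta(z)=(v\cdot z-\alpha)_+-p_\Lambda(v\cdot z-\alpha)
=\sum_{\lambda\ge\Lambda}f_{\lambda,\theta}(z).
\end{gather*}
Then $F_\mu(\theta)=\mu l_\theta+\mu r_\theta$. We estimate the first term by
$\Lin(l_\theta)$. If $c\le2$, we estimate the second by zero and go to Step~5.

\medskip\noindent\textbf{Step 3: candidates for the kink.} Put $m=\Lambda^c$. A list
of $m$ points of $\Theta^\circ$ defines a \emph{crowded set} at scale $\lambda$: the
set of $z\in B$ such that at least a fraction $1/(2\Lambda)$ of the list satisfies
$|v\cdot z-\alpha|\le2/\lambda$. A candidate $i$ consists of a crowded set
$S_\lambda$ for each $\Lambda\le\lambda<\Lambda^2$, together with points
$z_1,\dots,z_m\in B^\circ$.

Let $S_\lambda^+$ be the closed $1/\lambda$-neighborhood of $S_\lambda$. Mollification
gives a function $\zeta_\lambda$ with values in $[0,1]$, equal to $1$ on
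$S_\lambda$ and supported in $S_\lambda^+$, whose derivatives of order $j$ are
$O(\lambda^j)$. With $g_\theta=\sum_{\Lambda\le\lambda<\Lambda^2}\zeta_\lambda
f_{\lambda,\theta}$, the candidate's quote for $\mu r_\theta$ is
\begin{equation}\label{eq:quote}
F^i(\theta)=\Lin(g_\theta)+\frac1m\sum_{j\le m}(r_\theta-g_\theta)(z_j),
\qquad\text{clipped to }[-1/\Lambda,1/\Lambda].
\end{equation}
Thus the kink is estimated by inversion on the crowded sets and by $m$ points
elsewhere.

\medskip\noindent\textbf{Step 4: aggregation.} Use the next $n$ days, starting with
uniform weights on the candidates. On day $t$, each unordered pair $\{i,j\}$ picks
$\theta\in\Theta_{L_t}$ maximizing $|F^i(\theta)-F^j(\theta)|$, and trades the
observable payoff $r_\theta(Z_t)$ at the middle quote. The gain of $i$ and the new
weights are
\begin{equation}\label{eq:bet}
\begin{aligned}
A_t(i,j)&=\mathrm{sign}\big(F^i(\theta)-F^j(\theta)\big)
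\Big(r_\theta(Z_t)-\frac{F^i(\theta)+F^j(\theta)}2\Big),\\
\pi_{t+1}(\dd i)&=\Big(1+\eta\int A_t(i,j)\,\pi_t(\dd j)\Big)\pi_t(\dd i).
\end{aligned}
\end{equation}
The step $\eta$ is given in Lemma~\ref{lem:bet}, with $b=1/\Lambda$ and $H$ the
logarithm of the number of candidates. We estimate $\mu r_\theta$ by the average of
$\int F^i(\theta)\,\pi_t(\dd i)$ over these days.

\medskip\noindent\textbf{Step 5: scenarios.} Let $\hat F$ be the sum of the two
estimates. Given the new row space $L$, let $\hat\mu$ minimize to within $1$, over
laws $\nu$ on $B$,
\begin{equation}\label{eq:proj}
T^\kappa\|F_\nu-\hat F\|_L+T^{1/2}\max_p|\nu p-\Lin(\chi p)|,
\end{equation}
where $p$ ranges over monomials of degree one or two. Near-minimizers here and in
Step~1 can be taken from countable dense families, so they are measurable.

\section{Error Analysis}\label{sec:error}

\subsection{Setup and preliminary results}

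We call the law of $X$ the \emph{design}. The \emph{Haar} law is the
rotation-invariant law on $D$-dimensional subspaces.

\begin{assumption}\label{ass}
(1) The pairs $(X_t,Z_t)$ and $(X,Z)$ are i.i.d., $Z$ is independent of $X$, and $Z$
and the rows of $X$ lie in $B$.
(2) $X$ has rank $D$, and $L$ has a continuous density $q$ with respect to the Haar
law. Every $v\in\mR^K$ lies in some subspace $L$ with $q(L)>0$.
\end{assumption}

Part (1) allows atoms, singular laws and any dependence among the factor returns.
Part (2) says that each combination of factors can be nearly replicated on some
days. It holds if the rows are independent with a continuous density that is
supported in $B$ and positive at the origin. It also holds, with $q=1$, for the
\emph{isotropic design}, whose rows are independent and uniform on the unit sphere.

\begin{lemma}\label{lem:regret}
For laws $\mu,\nu$ on $B$ and a matrix $X$ with rows in $B$,
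\[
\Reg^{\CVaR}(\nu;X)\le\Big(2+\frac{\Gamma}{1-\beta}\Big)\|F_\nu-F_\mu\|_L,\qquad
\Reg^{\MV}(\nu;X)\le C_K(1+\gamma)\max_p|\nu p-\mu p|.
\]
\end{lemma}

\subsection{Minimax regret of the portfolios}

\begin{theorem}[Upper Bound]\label{thm:upper}
Suppose Assumption~\ref{ass} holds, and let $\kappa$ be as in \eqref{eq:kappa}.
There is a constant $C$, depending only on $K$, $D$ and $q$, such that for every
$\mu$ and $T\ge2$ the generator of Section~\ref{sec:method} satisfies
\begin{align}
\mE\|F_{\hat\mu}-F_\mu\|_L&\le C\,T^{-\kappa}(\log T)^{3/2},\label{eq:main}\\
\mE\,\Reg^{\CVaR}(\hat\mu;X)&\le C\Big(1+\frac\Gamma{1-\beta}\Big)T^{-\kappa}(\log T)^{3/2},\notag\\
\mE\,\Reg^{\MV}(\hat\mu;X)&\le C(1+\gamma)\,T^{-1/2}(\log T)^{3/2}.\notag
\end{align}
\end{theorem}

A \emph{policy} is any rule, possibly randomized, that maps the history and $X$ to
a feasible portfolio. It may depend on the design and the mandate.

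\begin{theorem}[Lower Bound]\label{thm:lower}
Fix $K>D\ge1$, $\beta\in(0,1)$ and $\Gamma>0$.
\begin{itemize}
\item[(a)] There are a design satisfying Assumption~\ref{ass} and a constant
$\delta>0$ with the following property. For every large $T$ there is a long-only
mandate with proportional costs under which every policy has expected mean-CVaR
regret at least $\delta\,T^{-\kappa}(\log T)^{-1/2}$ for some law $\mu$ on $B$. If
$D=1$, the design is the isotropic one.
\item[(b)] For the isotropic design and $c\ge3$, the same statement holds with
$(c+3)/(4c)$ in place of $\kappa$.
\end{itemize}
\end{theorem}

The mandate in Theorem~\ref{thm:lower} asks only how much of a given position to
sell for cash. Together the theorems show that $\kappa$ is the minimax exponent in
the worst case over admissible designs. It equals $1/2$ for $c\le2$, $3/7$ for
$c=3$, and $93/362\approx0.257$ at the dimensions used by \citet{gao2025}. We add
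three comments.

\begin{itemize}
\item \emph{Where the exponent comes from.} Up to logarithms, inversion contributes
an error $(\Lambda^{c-2}/T)^{1/2}$, the $m$ points contribute
$\Lambda^{-3/2}m^{-1/2}$, and aggregation contributes $\Lambda^{-1}(m/T)^{1/2}$.
These agree when $m=\Lambda^c$ and $T=\Lambda^{2c+1}$. Without the crowded sets,
our bound for the second term would be only $\Lambda^{-1}m^{-1/2}$.

\item \emph{Averaging over $X$ is essential.} For the design of
Theorem~\ref{thm:lower}(a), and any fixed characteristic matrix of rank $D$, some
portfolio's CVaR cannot be estimated faster than $T^{-2/(c+2)}$
(Appendix~\ref{app:lower}).

\item \emph{Sliced Wasserstein error.} Let $Q,Q'$ be the quantile functions of
$v\cdot Z$ under $\mu,\hat\mu$, for a unit $v\in L$. The formula for CVaR gives
$|\int_s^1(Q-Q')|\le\|F_{\hat\mu}-F_\mu\|_L$ for all $s$. Integration by parts then
gives $\int_0^1(Q-Q')^2\le6\|F_{\hat\mu}-F_\mu\|_L$. For $D=1$ and $q>0$, fitting one
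law to the estimated slices by minimum distance therefore has sliced
2-Wasserstein error $O(T^{-\kappa/2}\log^{3/4}T)$. This is the improvement on
\citet{lim2025} stated above.
\end{itemize}

\subsection{Nonlinear generators and dependent characteristics}

Step~4 alone gives a weaker bound in greater generality. Let
$G(x,z)\in[-1,1]^D$ be a known Borel map and $\mu_0$ a known law of $z$ on a
Euclidean space. For example, $G$ may be a trained and clipped diffusion sampler,
and $z$ its Gaussian noise. Let $P^\mu_x$ be the law of $G(x,Z)$ for $Z\sim\mu$. For
laws on $[-1,1]^D$, put
\[
d(P,Q)=\sup_{\|\omega\|_1\le1,\ |\alpha|\le1}
\Big|\int(\omega\cdot r-\alpha)_+\,(P-Q)(\dd r)\Big|.
\]
As in Lemma~\ref{lem:regret}, optimizing under $Q$ when the truth is $P$ has
mean-CVaR regret at most $(2+\Gamma/(1-\beta))\,d(P,Q)$.

\begin{proposition}\label{prop}
Let $(X_t,R_t)$ be any process with $R_t\in[-1,1]^D$, and let $P_t$ be the law of
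$R_t$ given the past and $X_t$. Suppose that some $\mu$ satisfies
$\KL(\mu\|\mu_0)\le H$ and $T^{-1}\sum_{t\le T}\mE\,d(P_t,P^\mu_{X_t})\le\varepsilon$.
Then there are sequential forecasts $Q_t$, using only $G,\mu_0,H,T$ and the data,
such that, with a universal constant $C$,
\[
\frac1T\sum_{t\le T}\mE\,d(P_t,Q_t)\le3\varepsilon+C\Big(\frac{H\log(2D)}T\Big)^{1/4}.
\]
\end{proposition}

In model \eqref{eq:model}, taking $\mu_0$ uniform on a $1/T$-net gives
$H=K\log(3T)$ and $\varepsilon=1/T$, with no need for Assumption~\ref{ass}(2). Since
$\kappa\to1/4$ as $c\to\infty$, Theorem~\ref{thm:lower} shows that the exponent in
Proposition~\ref{prop} cannot be raised.

\section{Conclusions}\label{sec:conc}

In a linear characteristic model with bounded factor returns, the worst-case
exponent for learning mean-CVaR portfolios is set by $K-D$ and stays above $1/4$.
Decisions can thus be learned much faster than general laws can be learned in
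Wasserstein distance, and one set of scenarios serves all investors.

Three questions remain open. First, our generator searches exponentially many
candidates, and we do not know whether an efficient method, or a model trained on
the denoising loss, attains the rate. Second, for the isotropic design with
$D\ge2$ and $c\ge3$, we only place the exponent between $(c+3)/(4c+2)$ and
$(c+3)/(4c)$. Third, the sharp rate is unknown when there is idiosyncratic noise of
unknown law, or when the design misses some directions.

\appendix
\section{Appendix}

Constants in $\lesssim$ and $O(\cdot)$ depend only on $K$, $D$ and $q$, and in
Appendix~\ref{app:lower} also on $\beta$ and $\Gamma$. Errors and regrets are
bounded, so we may assume that $T$ is large. We write
$\hat g(\xi)=\int g(z)e^{-i\xi\cdot z}\dd z$, and $\mE_0,\mP_0$ for the Haar law. For a
unit vector $v$, the variable $\dist(v,L)^2$ is $\mathrm{Beta}(c/2,D/2)$ under
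$\mP_0$, so
\begin{equation}\label{eq:small}
\mP_0\big(\dist(v,L)\le s\big)\lesssim s^c .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:regret}}

For a feasible $\omega$, write $-X^\top\omega=sv$ with $0\le s\le1$ and a unit
$v\in L$. The mean loss is $s(F_\mu(v,-1)-1)$, and its CVaR is
$s\min_{|\alpha|\le1}\{\alpha+F_\mu(v,\alpha)/(1-\beta)\}$. Hence
\[
|J^{\CVaR}_\mu-J^{\CVaR}_\nu|\le\Big(1+\frac\Gamma{2(1-\beta)}\Big)\|F_\mu-F_\nu\|_L .
\]
The mean and variance of $sv\cdot Z$ are Lipschitz in the first two moments of $Z$.
In both cases the regret is at most $2\sup_{\mathcal W}|J_\mu-J_\nu|$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We state four lemmas, deduce the theorem, and then prove the lemmas.

Say that $g$ has \emph{cost at most} $\sigma$ if there is a function $a(L,z)$,
depending on $z$ only through $\Pi_Lz$ and $T^{O(1)}$-Lipschitz in $z$, such that
\[
\mE\,a(L,z)=g(z),\qquad \mE\,a(L,z)^2\le\sigma^2\qquad\text{for every }z.
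\]
Costs are subadditive over the sums of $O(\ell)$ terms used below. Define
\[
\|g\|_*=\sup_{z}\int_{\mR^K}\frac{|g(y)|}{|y-z|^{D}}\,\dd y,\qquad
\slab_{\lambda,\theta}=\{z:|v\cdot z-\alpha|\le1/\lambda\}.
\]

\begin{lemma}[Pointwise Variance of Inversion]\label{lem:invert}
Let $1\le\lambda\le T$. Let $g$ be smooth and supported in a closed set
$U\subset2B$, with derivatives of order $j$ bounded by $O(\lambda^j)$ for
$0\le j\le2K+2$. Then the squared cost of $g$ is
$O(\lambda^{c+1}\|\one_U\|_*)$.
\end{lemma}

\begin{lemma}[Linear Estimates]\label{lem:lin}
If $g$ has cost at most $\sigma$, where $\sigma\ge1$, then
$|\Lin(g)-\mu g|\lesssim\sigma\sqrt{\ell/T}$ with probability at least
$1-T^{-K-2}$.
\end{lemma}

\begin{lemma}[Crowded Sets]\label{lem:crowd}
Let $c\ge3$ and $\Lambda\le\lambda<\Lambda^2$. For every law $\mu$ on $B$ there is a
crowded set $S$ at scale $\lambda$ such that
\begin{itemize}
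\item[(a)] $\mE\sup_{\theta\in\Theta_L}\mu(\slab_{\lambda,\theta}\setminus S)\lesssim1/\Lambda$;
\item[(b)] $\|\one_{\slab_{\lambda,\theta}\cap S^+}\|_*\lesssim
\ell^2\lambda^{-1}(\Lambda/\lambda)^{c-1}$ for every $\theta\in\Theta$.
\end{itemize}
\end{lemma}

\begin{lemma}[Aggregation]\label{lem:bet}
On each of $n$ days, a family $\mathcal F_t$ of payoffs bounded by $b$ is announced,
together with quotes $F^i_t:\mathcal F_t\to[-b,b]$. An outcome with conditional law
$P_t$ is then drawn. Let $\|\cdot\|_t$ be the supremum over $\mathcal F_t$, and
assume it is attained for differences of quotes. Run \eqref{eq:bet} on these
payoffs from a prior $\pi_1$, with $\eta=(4b)^{-1}\min\{1,\sqrt{H/n}\}$, and put
$\bar F_t=\int F^i_t\,\pi_t(\dd i)$. If $\KL(\rho\|\pi_1)\le H$, then
\[
\frac1n\sum_t\mE\|\bar F_t-P_t\|_t\le
\frac3n\sum_t\mE\int\|F^i_t-P_t\|_t\,\rho(\dd i)+10\,b\sqrt{H/n}.
\]
\end{lemma}

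\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The functions $l_\theta$, $r_\theta$ and $g_\theta$ are $O(\ell)$-Lipschitz in
$(\theta,z)$ on $\Theta\times B$, so rounding to the nets costs $O(\ell/T)$.
Lemma~\ref{lem:lin} can be applied at all points of $\Theta^\circ$ at once. Because
estimates are clipped, its failure events contribute $O(1/T)$.

\emph{The smooth part.} We have
$l_\theta=\chi\,p_1(v\cdot z-\alpha)+\sum_{1\le\lambda<\Lambda}\chi f_{\lambda,\theta}$.
By Lemma~\ref{lem:invert}, the first term has cost $O(1)$, and so does $\chi p$ for
each monomial $p$. Next apply the lemma to $\lambda\chi f_{\lambda,\theta}$, with
$U=\slab_{\lambda,\theta}\cap2B$. If $c\ge2$, then $|y|^{-D}$ is locally integrable on
hyperplanes, so $\|\one_U\|_*\lesssim1/\lambda$. If $c=1$, then
$\|\one_U\|_*\lesssim1$. Thus $\chi f_{\lambda,\theta}$ has cost $O(1)$ for $c\le2$ and
$O(\lambda^{(c-2)/2})$ for $c\ge3$.

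For $c\le2$, it follows that $l_\theta$ has cost $O(\ell)$, while
$|r_\theta|\lesssim T^{-1/2}$. Hence
\begin{equation}\label{eq:Fhat}
\mE\|\hat F-F_\mu\|_L\lesssim\ell^{3/2}T^{-\kappa}.
\end{equation}
We now prove \eqref{eq:Fhat} for $c\ge3$. In this case
\begin{equation}\label{eq:balance}
\Lambda^{(c-2)/2}T^{-1/2}\asymp\Lambda^{-3/2}m^{-1/2}\asymp
\Lambda^{-1}(m/T)^{1/2}\asymp\Lambda^{-(c+3)/2}\asymp T^{-\kappa}.
\end{equation}
The cost of $l_\theta$ is $O(\Lambda^{(c-2)/2})$, so
$\mE\sup_\theta|\Lin(l_\theta)-\mu l_\theta|\lesssim\ell^{1/2}T^{-\kappa}$.

\emph{One good candidate.} Take the sets $S_\lambda$ from Lemma~\ref{lem:crowd}. By
part (b) and Lemma~\ref{lem:invert}, the squared cost of
$\zeta_\lambda f_{\lambda,\theta}$ is at most a constant times
\[
\lambda^{-2}\cdot\lambda^{c+1}\cdot\ell^2\lambda^{-1}(\Lambda/\lambda)^{c-1}
=\ell^2\Lambda^{c-1}/\lambda .
\]
So $g_\theta$ has cost $O(\ell\Lambda^{(c-2)/2})$, and
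$\mE\sup_\theta|\Lin(g_\theta)-\mu g_\theta|\lesssim\ell^{3/2}T^{-\kappa}$. These sets
depend on $\mu$ but not on the data, so no union bound over crowded sets is needed.

The residual $e_\theta=r_\theta-g_\theta$ satisfies $|e_\theta|\lesssim1/\Lambda$ and
\[
\|e_\theta\|_{L^2(\mu)}\lesssim\sum_{\Lambda\le\lambda<\Lambda^2}
\lambda^{-1}\mu(\slab_{\lambda,\theta}\setminus S_\lambda)^{1/2}+\Lambda^{-2}.
\]
By part (a) and Jensen's inequality,
$\mE\sup_{\theta\in\Theta_L}\|e_\theta\|_{L^2(\mu)}\lesssim\Lambda^{-3/2}$. Draw $m$
points independently from $\mu$. By Bernstein's inequality and a union bound, with
positive probability
\[
\Big|\frac1m\sum_je_\theta(z_j)-\mu e_\theta\Big|\lesssim
\|e_\theta\|_{L^2(\mu)}\sqrt{\frac\ell m}+\frac\ell{\Lambda m}
\qquad\text{for all }\theta\in\Theta^\circ .
\]
Fix such points and round them to $B^\circ$. By \eqref{eq:quote} and
\eqref{eq:balance}, the resulting candidate $i^*$ satisfies
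$\mE\|F^{i^*}-\mu r\|_L\lesssim\ell^{3/2}T^{-\kappa}$.

\emph{Aggregation.} A candidate is specified by $O(m\ell)$ net points, so
$H\lesssim m\ell^2$. Condition on the first $n$ days and apply Lemma~\ref{lem:bet}
with $\rho$ the point mass at $i^*$. The last term of the lemma is
$O(\ell\,T^{-\kappa})$ by \eqref{eq:balance}. Each $L_t$ has the law of $L$ and is
independent of $\pi_t$ and of the quotes. By convexity of $\|\cdot\|_L$, the
estimate in Step~4 has expected error $O(\ell^{3/2}T^{-\kappa})$. This proves
\eqref{eq:Fhat}.

\emph{Scenarios.} By \eqref{eq:Fhat} and Lemma~\ref{lem:lin}, the criterion
\eqref{eq:proj} has expectation $O(\ell^{3/2})$ at $\nu=\mu$, and therefore also at
$\hat\mu$. The triangle inequality gives \eqref{eq:main} and
$\mE\max_p|\hat\mu p-\mu p|\lesssim\ell^{3/2}T^{-1/2}$. Lemma~\ref{lem:regret}
completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:invert}]
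The directions covered by an open set of subspaces form an open subset of the
sphere. By compactness there is a smooth function $w$, with $0\le w\le q$, such that
every direction lies in a subspace where $w>0$. Let $\bar w(\xi)$ be the average of
$w$ over the subspaces containing $\xi\ne0$. It is smooth, positive, even and
homogeneous of degree zero. Polar coordinates give
\begin{equation}\label{eq:polar}
\mE_0\Big[w(L)\int_L\phi\Big]
=\frac{|S^{D-1}|}{|S^{K-1}|}\int_{\mR^K}\bar w(\xi)\,\phi(\xi)\,|\xi|^{-c}\,\dd\xi .
\end{equation}
Define
\[
a_0(L,z)=\frac{|S^{K-1}|}{(2\pi)^K|S^{D-1}|}
\int_L\frac{|\xi|^c\,\hat g(\xi)}{\bar w(\xi)}\,e^{i\xi\cdot z}\,\dd\xi,
\qquad a=\frac wq\,a_0,
\]
with $0/0=0$. This function is real and depends on $z$ only through $\Pi_Lz$. By
\eqref{eq:polar}, $\mE\,a(L,z)=g(z)$. Since
$|\hat g(\xi)|\lesssim(1+|\xi|/\lambda)^{-2K-2}$, it is $O(\lambda^{K+1})$-Lipschitz in
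$z$. Also $\mE a^2\le\|q\|_\infty\mE_0a_0^2$, so it remains to bound $\mE_0a_0^2$.

For $j\in\{1,c\}$, let $G_j$ have Fourier transform $|\xi|^j\hat g/\bar w$. It is
smooth and decays like $|y|^{-K-j}$. Given $L$, let $u$ be a uniform unit vector in
$L^\perp$, which has dimension $c$. The Fourier slice theorem gives
\[
a_0(L,z)=C_1\int_{L^\perp}G_c(z+y)\,\dd y
=C_2\,\mE_0\Big[\int_0^\infty G_c(z+su)\,s^{c-1}\dd s\ \Big|\ L\Big].
\]
The vector $u$ is uniform on $S^{K-1}$. Given $u$, the subspace $L$ is Haar in
$u^\perp$, where its codimension is $c-1$. Use \eqref{eq:polar} in $u^\perp$ with
weight one, and then the slice theorem again:
\[
\mE_0[a_0(L,z)\mid u]
=C_3\int_{u^\perp}\frac{|\xi|\,\hat g(\xi)}{\bar w(\xi)}e^{i\xi\cdot z}\dd\xi
=C_4\int_\mR G_1(z+su)\,\dd s .
\]
Let $\|G\|_\dagger$ be the supremum over all lines of the integral of $|G|$ along
the line. Substituting the first formula for one factor of $a_0^2$ and conditioning
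on $u$, we obtain
\begin{equation}\label{eq:key}
\mE_0a_0^2=C_2C_4\,\mE_0\Big[\int_0^\infty G_c(z+su)s^{c-1}\dd s
\int_\mR G_1(z+su)\,\dd s\Big]\lesssim\|G_c\|_*\|G_1\|_\dagger .
\end{equation}
The last step uses polar coordinates and $c-K=-D$.

Split the multiplier $|\xi|^j/\bar w$ smoothly into pieces supported where
$|\xi|\asymp2^i$, $i\in\mathbb Z$. By homogeneity, the $i$th piece has a convolution
kernel with $L^1$ norm $O(2^{ij})$. After division by $|\xi|^{2K}$, this norm is
$O(2^{i(j-2K)})$. Use the first bound for $2^i\le\lambda$ and the second otherwise.
Both $\|\cdot\|_*$ and $\|\cdot\|_\dagger$ are translation invariant, so in either norm
\[
\|G_j\|\lesssim\lambda^j\|g\|+\lambda^{j-2K}\|\Delta^Kg\| .
\]
Hence $\|G_c\|_*\lesssim\lambda^c\|\one_U\|_*$ and $\|G_1\|_\dagger\lesssim\lambda$. Insert
these bounds in \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
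Given the subspaces, the three terms of \eqref{eq:Xi} bound the bias, the variance
term and the range term in Bernstein's inequality. So the error is $O(\Xi)$ with
probability at least $1-T^{-K-3}$.

To bound the minimum of $\Xi$, let $a_t$ be $a(L_t,\cdot)$ clipped at
$\pm\sigma\sqrt{n/\ell}$. At each $z$, clipping changes the mean by at most
$\sigma\sqrt{\ell/n}$. Bernstein's inequality, applied to $a_t(z)$ and to $a_t(z)^2$,
gives
\[
\Big|\frac1n\sum_ta_t(z)-g(z)\Big|\lesssim\sigma\sqrt{\ell/n},\qquad
\sum_ta_t(z)^2\lesssim n\sigma^2,
\]
with failure probability below any prescribed power of $1/T$. The functions are
$T^{O(1)}$-Lipschitz, so a net of polynomial size makes both bounds uniform on $B$.
For this choice $\Xi\lesssim\sigma\sqrt{\ell/n}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:crowd}]
Call a law $\nu$ on $\Theta$ \emph{tradable} if $\theta\sim\nu$ can be coupled with a
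Haar subspace $L$ so that $\theta\in\Theta_L$. Tradable laws form a convex set. By
\eqref{eq:small}, each of them satisfies
\begin{equation}\label{eq:frost}
\nu(|v-v_0|\le s)\lesssim s^c\qquad\text{for all unit $v_0$ and all }s>0 .
\end{equation}
Put $N^\nu_j(z)=\nu(|v\cdot z-\alpha|\le j/\lambda)$.

\emph{Choice of the set.} Let $\Phi(\nu)=\int\min\{N_1^\nu,2/\Lambda\}\,\dd\mu$. Fix a
tradable $\nu$ whose value is within $\Lambda^{-2}$ of the supremum. For any
tradable $\nu'$, the mixture $\nu''=(1-1/\Lambda)\nu+\nu'/\Lambda$ has
$N_1^{\nu''}\le2/\Lambda$ wherever $N_1^\nu\le1/\Lambda$. Therefore
\[
\Phi(\nu)+\Lambda^{-2}\ge\Phi(\nu'')\ge\Big(1-\frac1\Lambda\Big)\Phi(\nu)
+\frac1\Lambda\int_{\{N_1^\nu\le1/\Lambda\}}N_1^{\nu'}\dd\mu .
\]
As $\Phi\le2/\Lambda$, the last integral is at most $3/\Lambda$. Let $\nu'$ select a
nearly worst slab in each $\Theta_L$. Since $q$ is bounded, we obtain (a) for every
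set $S$ that contains $B\cap\{N_1^\nu>1/\Lambda\}$.

The sets $\{\theta:|v\cdot z-\alpha|\le s\}$ are intersections of two half-spaces, so
they form a class of bounded VC dimension. By \citet{vc1971}, some list of $m$ points
reproduces all their $\nu$-probabilities to within $O(\sqrt{\log m/m})$. Since
$m\ge\Lambda^3$, this is at most $1/(4\Lambda)$. Round the list to $\Theta^\circ$, which
changes $v\cdot z-\alpha$ by at most $1/\lambda$ on $B$, and let $S$ be its crowded
set. Then
\[
B\cap\{N^\nu_1>1/\Lambda\}\subset S\subset\{N^\nu_3\ge1/(4\Lambda)\},\qquad
S^+\subset\{N^\nu_4\ge1/(4\Lambda)\}.
\]
In particular (a) holds.

\emph{Proof of (b).} Let $\phi(y)=2\big(\sin(y/4)/(y/4)\big)^2$. It is nonnegative and
at least $1$ on $[-4,4]$, and $\hat\phi$ is bounded and supported in $[-1,1]$. Define
\[
W(z)=\lambda\int\phi\big(\lambda(v\cdot z-\alpha)\big)\,\nu(\dd\theta)
=\frac1{2\pi}\iint\hat\phi(s/\lambda)\,e^{is(v\cdot z-\alpha)}\,\dd s\,\nu(\dd\theta).
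\]
With $J=\lambda/\Lambda$, we have $W\ge J/4$ on $S^+$. For a small constant $\delta_0$,
the range $|s|\le\delta_0J$ contributes at most $J/8$ in absolute value. Let $W_h$ be
the contribution of $h<|s|\le2h$, where $h$ runs over the $O(\ell)$ numbers
$2^i\delta_0J\le\lambda$, $i\ge0$. Then $|\sum_hW_h|\ge J/8$ on $S^+$.

Consider the image of $\one_{h<|s|\le2h}\,\dd s\,\nu(\dd\theta)$ under
$(s,\theta)\mapsto sv$. Its total mass is $2h$. By \eqref{eq:frost}, a ball of radius
$r\le4h$ has mass $O(r(r/h)^c)$. A tube of radius $r$ around a line meets the support
in a set covered by $O(h/r)$ such balls, so it has mass $O(h(r/h)^c)$.

Fix a hyperplane $z_0+v_0^\perp$, and let $\tau$ be the projection of this image
measure onto $v_0^\perp$. The tube bound says that balls of radius $r$ have
$\tau$-mass $O(h(r/h)^c)$. Summing over dyadic $r\le4h$ gives
\[
\iint|\xi-\xi'|^{-(c-1)}\,\tau(\dd\xi)\,\tau(\dd\xi')
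\lesssim h\sum_rr^{1-c}\,h(r/h)^c\lesssim h^{3-c}.
\]
We use the energy identity \citep[Theorem~3.10]{mattila2015}: for a finite,
compactly supported positive measure $\tau'$ on $\mR^d$ and $0<s<d$,
\[
\iint|\xi-\xi'|^{-s}\,\tau'(\dd\xi)\,\tau'(\dd\xi')
=C_{d,s}\int|\hat\tau'(y)|^2\,|y|^{s-d}\,\dd y .
\]
On $v_0^\perp$, the function $y\mapsto W_h(z_0-y)$ is the Fourier transform of a complex
measure. That measure is a combination of four positive measures, each at most a
constant times $\tau$. With $d=K-1$ and $s=c-1$ we get
\[
\int_{v_0^\perp}|W_h(z_0+y)|^2\,|y|^{-D}\dd y\lesssim h^{3-c}\lesssim J^{3-c},
\]
where the last step uses $c\ge3$. Minkowski's and Chebyshev's inequalities now give
\[
\int_{(z_0+v_0^\perp)\cap S^+}|y-z_0|^{-D}\,\dd y
\lesssim J^{-2}\cdot\ell^2J^{3-c}=\ell^2J^{1-c}.
\]
The same bound holds with any $z\in\mR^K$ in place of the pole $z_0$, because
projecting $z$ onto the hyperplane decreases its distance to every point of it.
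Integrating over the parallel hyperplanes that form a slab of width $2/\lambda$
proves (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bet}]
The claim is trivial if $H=0$ or $H>n$. Otherwise, $A_t$ is antisymmetric and
$|\eta A_t|\le1/2$, so every $\pi_t$ is a probability measure. Hence
$\int\log(\dd\pi_{n+1}/\dd\pi_1)\,\dd\rho\le\KL(\rho\|\pi_1)\le H$. Using
$\log(1+x)\ge x-x^2$ for $|x|\le1/2$, and $|A_t|\le2b$, we obtain
\[
\sum_t\iint A_t(i,j)\,\rho(\dd i)\,\pi_t(\dd j)\le H/\eta+4\eta b^2n=5b\sqrt{Hn}.
\]
The conditional mean of $A_t(i,j)$ is at least
$\frac12\|F^i_t-F^j_t\|_t-\|F^i_t-P_t\|_t$. For every $i$ we also have
$\|\bar F_t-P_t\|_t\le\int\|F^i_t-F^j_t\|_t\,\pi_t(\dd j)+\|F^i_t-P_t\|_t$. Integrate over
$\rho$, sum over $t$, and take expectations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We hide about $\lambda^c$ signs in thin slabs placed at the Value-at-Risk. Each sign
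decides whether a position should be sold. A concentrated part of the base law
masks all the slabs at once. Below, $\lambda$ is a large real parameter.

\medskip\noindent\textbf{The design.} Let $V$ be the span of the first $c+1$
coordinates, and write $z=(z',z'')\in V\times V^\perp$. The space $V^\perp$ has
dimension $D-1$. For (a), reweight the isotropic design by
\[
q(L)\propto\Big(\frac12-\max_{y\in V^\perp,\ |y|\le1}\dist(y,L)\Big)_+ .
\]
Every vector lies in a $D$-dimensional subspace that contains $V^\perp$, so
Assumption~\ref{ass} holds. If $D=1$, then $q=1$. For (b), take $q=1$.

\medskip\noindent\textbf{The base law.} Fix $p\in(|2\beta-1|,1)$. Under $\mu_0$, the
parts $Z'$ and $Z''$ are independent, and $Z''$ is uniform on $\{|z''|\le1/2\}$. With
probability $1-p$, $Z'$ is uniform on $\{|z'|\le1/8\}$. With probability $p$, it has
density proportional to $(1+\lambda|z'|)^{-c-2}$ on that ball.

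The law of $v\cdot Z$ is symmetric and is the same for every unit $v\in V$. Let $f_0$,
$\alpha_0$ and $C_0\ge0$ be its density, $\beta$-quantile and CVaR. Integrating over a
$c$-dimensional ball of radius $|y|+1/\lambda$ shows that
\begin{equation}\label{eq:mask}
f_0(y)\gtrsim1+\lambda(1+\lambda|y|)^{-2}\qquad\text{for }|y|\le1/16 .
\end{equation}
Also $\mu_0(|Z'|\le s/\lambda)\ge p(1-O(1/s))$, so the choice of $p$ gives
$|\alpha_0|\lesssim1/\lambda$.

\medskip\noindent\textbf{The perturbations.} Let $A\ge2$ be a large constant, fixed
below. Let $\{v_j\}$ be a maximal $(A/\lambda)$-separated subset of a cap of angular
radius $\pi/8$ in the unit sphere of $V$. It has $\asymp(\lambda/A)^c$ elements. Put
$M=2K+2$. Let $\varphi$ be the $(M+2)$th derivative of a smooth function supported in
$[-1,1]$ whose $M$th derivative at zero equals $1$. Then
$\int\varphi=\int y\varphi=0$ and $\int y_+\varphi=1$. Define
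\[
b_j(z)=\varphi\big(\lambda(v_j\cdot z-\alpha_0)\big)\,\chi_j\big(z-(v_j\cdot z)v_j\big).
\]
Here $\chi_j$ is a smooth probability density on $v_j^\perp$, supported in
$\{1/64\le|z'|\le1/32,\ |z''|\le1/8\}$, and all $\chi_j$ are rotated copies of one
function. On the support of $b_j$ we have $1/64\le|z'|\le1/16$. For signs
$\epsilon_j=\pm1$ and $a>0$, let
\[
\mu_\epsilon(\dd z)=\mu_0(\dd z)+a\sum_j\epsilon_jb_j(z)\,\dd z .
\]
This has total mass one and mean zero. Call $\epsilon$ \emph{good} if
$\mu_\epsilon\ge\mu_0/2$.

Suppose $c\ge3$. If $b_j(z)\ne0$, then $v_j$ lies in a band of width $O(1/\lambda)$
determined by $z$. By separation, this happens for $O(\lambda^{c-1})$ indices.
Hoeffding's inequality on a net of polynomial size shows that at least three
quarters of all sign vectors satisfy
$\sup_z|\sum_j\epsilon_jb_j(z)|\lesssim(\lambda^{c-1}\log\lambda)^{1/2}$. The density of
$\mu_0$ is bounded below on the supports. So these vectors are good when
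\begin{equation}\label{eq:a}
a=\delta_1(\lambda^{c-1}\log\lambda)^{-1/2}
\end{equation}
for a small constant $\delta_1$. If $c\le2$, we instead keep $\lambda$ fixed and large
and take $a=\delta_1T^{-1/2}$. Then all sign vectors are good.

\medskip\noindent\textbf{A Fourier estimate.} Put $\Psi(s)=s^2/(1+s^2)^2$, so that
$|\hat\varphi(s)|\lesssim\Psi(s)\min\{1,|s|\}^M$. Let $L'$ be any subspace, let
$\vartheta=\dist(v_j,L')$, and let $\xi_\perp$ be the part of $\xi$ orthogonal to
$v_j$. For $\xi\in L'$ we have $|\xi_\perp|\ge\vartheta|\xi|$, and hence
$\min\{1,|\xi\cdot v_j|/\lambda\}\le2(1+|\xi_\perp|)/(1+\lambda\vartheta)$. Since
$\hat\chi_j$ decays rapidly,
\begin{equation}\label{eq:fourier}
|\hat b_j(\xi)|\lesssim\lambda^{-1}(1+\lambda\vartheta)^{-M}\,
\Psi(\xi\cdot v_j/\lambda)\,(1+|\xi_\perp|)^{-M},\qquad\xi\in L'.
\end{equation}
The constant does not depend on $A$.

\medskip\noindent\textbf{Each sign moves the CVaR.} For a unit $v\in V$, put
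$\Delta_k(v,\alpha)=\int(v\cdot z-\alpha)_+b_k(z)\,\dd z$. As a function of $\alpha$, it
has compact support and Fourier transform $-\hat b_k(sv)/s^2$. With
$\vartheta_k=\dist(v_k,\mR v)$, estimate \eqref{eq:fourier} gives
\[
|\Delta_k|\lesssim\lambda^{-2}(1+\lambda\vartheta_k)^{-M},\qquad
|\partial_\alpha\Delta_k|\lesssim\lambda^{-1}(1+\lambda\vartheta_k)^{-M}.
\]
Let $|v-v_j|\le\delta_2/\lambda$, where $\delta_2\le1$. Separation gives
$\sum_{k\ne j}(1+\lambda\vartheta_k)^{-M}\lesssim A^{-M}$. Moreover
$\Delta_j(v_j,\alpha_0)=\lambda^{-2}$, and moving $v_j$ to $v$ changes this by at most
$|v-v_j|\int|b_j|\lesssim\delta_2\lambda^{-2}$. Fix $A$ large and $\delta_2$ small. Then
$\Delta(\alpha)=a\sum_k\epsilon_k\Delta_k(v,\alpha)$ is $O(a/\lambda)$-Lipschitz and
satisfies $\epsilon_j\Delta(\alpha_0)\ge a\lambda^{-2}/2$.

By \eqref{eq:mask}, the function $\alpha+F_{\mu_0}(v,\alpha)/(1-\beta)$ exceeds its
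minimum $C_0$ by at least a constant times $(\alpha-\alpha_0)^2$ on $[-1,1]$. Adding
$\Delta/(1-\beta)$ therefore changes the minimum by
$\Delta(\alpha_0)/(1-\beta)+O(a^2\lambda^{-2})$. For small $a$ and good $\epsilon$,
\begin{equation}\label{eq:gap}
\epsilon_j\big(\CVaR_{\beta,\mu_\epsilon}(v\cdot Z)-C_0\big)\ge a\lambda^{-2}/4
\qquad\text{whenever }|v-v_j|\le\delta_2/\lambda .
\end{equation}

\medskip\noindent\textbf{No sign can be learned.} Let $\epsilon,\epsilon'$ be good and
differ only in position $j$. Let $b_j^L$ and $f^L$ be the densities of the
projections of $b_j$ and $\mu_0$ onto $L$, and put $\vartheta=\dist(v_j,L)$. Given $X$,
the relative entropy between the two laws of one return vector is at most their
chi-square divergence, which is at most $8a^2\int_L(b_j^L)^2/f^L$.

Write $\xi\in L$ as $se+\xi_1$, where $\xi_1$ ranges over a $(D-1)$-dimensional subspace
of $L\cap v_j^\perp$ and $e\in L$ is a unit normal to it. Then $|\xi_1|\le|\xi_\perp|$
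and $1+|s|/\lambda\le(1+|\xi\cdot v_j|/\lambda)(1+|\xi_\perp|)$. Plancherel's theorem and
\eqref{eq:fourier} give
\begin{equation}\label{eq:L2}
\int_L(b_j^L)^2\lesssim\frac{(1+\lambda\vartheta)^{-2M}}{\lambda^2}
\iint\frac{\dd s\,\dd\xi_1}{(1+|s|/\lambda)^2(1+|\xi_1|)^{2M-2}}
\lesssim\frac{(1+\lambda\vartheta)^{-2M}}{\lambda}.
\end{equation}

For (b), the uniform part of $\mu_0$ gives $f^L\gtrsim1$ on the support of $b_j^L$. By
\eqref{eq:small} and \eqref{eq:L2}, the relative entropy between the two laws of the
history is $O(Ta^2\lambda^{-c-1})$.

For (a), the mask gains a further factor $\lambda$. Suppose $q(L)>0$. The projection
from $L$ to $V^\perp$ is then onto, with nonzero singular values at least $\sqrt3/2$.
Its kernel is a line $\mR v\subset V$, and
$L\cap v^\perp=\{y+N^\top y:y\in V^\perp\}$ for a linear map $N:V\to V^\perp$ of norm at
most one. Thus $\Pi_Lz$ is equivalent to the pair $(v\cdot z',\,z''+Nz')$, through a
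linear change of variables whose Jacobian is bounded above and below.

On the support of $b_j$, the second entry of this pair has norm at most $1/4$. At
such points, the conditional density of $Z''+NZ'$ given $Z'$ is a fixed positive
constant. So $f^L$ is comparable to $f_0(v\cdot z')$ there. Next write
$\Pi_Lv_j=sv+e'$ with $e'\in L\cap v^\perp$. The $V^\perp$-part of $e'$ has norm at most
$\vartheta$, so $|e'|\le2\vartheta$ and $\dist(v_j,\mR v)\le3\vartheta$. It follows that
$|v\cdot z'|\lesssim1/\lambda+\vartheta$ on the support of $b_j$. Now \eqref{eq:mask}
gives
\[
f^L\gtrsim\lambda(1+\lambda\vartheta)^{-2}\qquad\text{on the support of }b_j^L .
\]
By \eqref{eq:small} and \eqref{eq:L2}, the relative entropy between the two laws of
the history is $O(Ta^2\lambda^{-c-2})$.

For $c\ge3$, choose $\lambda=T^{1/(2c+1)}$ in (a) and $\lambda=T^{1/(2c)}$ in (b). By
\eqref{eq:a}, the relative entropy tends to zero. For $c\le2$, it is $O(\delta_1^2)$.
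In each case Pinsker's inequality makes the total variation distance at most $1/2$.

\medskip\noindent\textbf{The mandate.} Almost surely there is a unique portfolio
$\omega^\circ$ with $\|\omega^\circ\|_1=1$, positive first entry, and zero exposure to
the last $D-1$ characteristics. Write $-X^\top\omega^\circ=sv$ with $s>0$ and a unit
$v\in V$. Both designs are invariant under orthogonal maps of $V$, so $v$ is uniform
and independent of $(\omega^\circ,s)$. They are also invariant under sign changes of
the rows, so $\mP(\omega^\circ\ge0)=2^{1-D}$.

If $\omega^\circ\ge0$, let $\mathcal W=\{y\omega^\circ:0\le y\le1\}$ and
$\tc(\omega)=\frac12\Gamma sC_0\|\omega-\omega^\circ\|_1$. Otherwise let
$\mathcal W=\{0\}$ and $\tc=0$. In the first case,
\[
J^{\CVaR}_{\mu_\epsilon}(y\omega^\circ)=-\tfrac12\Gamma sC_0
-\tfrac12\Gamma s\,y\,\big(\CVaR_{\beta,\mu_\epsilon}(v\cdot Z)-C_0\big).
\]
The events $E_j=\{\omega^\circ\ge0,\ |v-v_j|\le\delta_2/\lambda\}$ are disjoint, and
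$\mE[s\one_{E_j}]\gtrsim\lambda^{-c}$. By \eqref{eq:gap}, the regret on $E_j$ is at least
$\Gamma sa\lambda^{-2}/8$ times $y$ if $\epsilon_j=1$, and times $1-y$ if
$\epsilon_j=-1$.

Consider two good vectors that differ only at $j$. The total variation bound shows
that their expected regrets on $E_j$ sum to at least a constant times
$a\lambda^{-2-c}$. For each $j$, at least half of all sign vectors belong to such a
pair. Sum over the $\asymp\lambda^c$ indices and average over the signs. Some good
$\epsilon$ then has expected regret $\gtrsim a\lambda^{-2}$. For $c\ge3$ this is of order
$\lambda^{-(c+3)/2}(\log\lambda)^{-1/2}$, and for $c\le2$ it is of order $T^{-1/2}$.
Substituting the values of $\lambda$ proves (a) and (b). \qed

\medskip
For the comment on a fixed characteristic matrix, take a unit vector $v_1$ in the
intersection of its row space with $V$. Use the single perturbation $b_1$, a small
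constant $a$, and $\lambda=T^{1/(c+2)}$. The two laws of the history are again within
total variation $1/2$. By \eqref{eq:gap}, the two values of the CVaR of $v_1\cdot Z$
differ by at least a constant times $T^{-2/(c+2)}$.

\subsection{Proof of Proposition~\ref{prop}}

If $H=0$, take $Q_t=P^{\mu_0}_{X_t}$. If $H>T\log(2D)$, the claim is trivial.
Otherwise put $m=\lceil\sqrt{T\log(2D)/H}\,\rceil$. A candidate is an $m$-tuple
$i=(z_1,\dots,z_m)$. On day $t$ it quotes expectations under the empirical law $P^i_t$
of the points $G(X_t,z_j)$. The payoffs are those in the definition of $d$. They are
bounded by $2$ and indexed continuously by a compact set, so maximizers can be
chosen measurably.

Apply Lemma~\ref{lem:bet} with $n=T$, $\pi_1=\mu_0^{\otimes m}$ and
$\rho=\mu^{\otimes m}$, for which $\KL(\rho\|\pi_1)\le mH$. Let
$Q_t=\int P^i_t\,\pi_t(\dd i)$. For each value of $X_t$, symmetrization, contraction
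and the maximal inequality for $2D$ Rademacher sums give
\[
\int d(P^i_t,P^\mu_{X_t})\,\rho(\dd i)\le C\sqrt{\log(2D)/m}.
\]
The average error is therefore at most
$3\varepsilon+3C\sqrt{\log(2D)/m}+20\sqrt{mH/T}$, which gives the claim. \qed

\end{document}
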